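\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbf E}
\begin{document}
\title{One-Bit Delayed Feedback Increases the Capacity of Almost Every Finite State Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback does not increase the capacity of a memoryless channel, and it is widely believed that the opposite holds for a typical channel with memory. We prove this for finite-state channels, even when the feedback is very weak. Fix input, output and state alphabets, each with at least two letters. For Lebesgue-almost every channel law and every delay $d$, there is a binary time-invariant deterministic function of a finite window of outputs that strictly increases the capacity when it is fed back with delay $d$. The function depends on the channel and on $d$, and it can be chosen to be zero at all but an arbitrarily small fraction of times. In particular, output feedback increases the capacity of almost every channel at every delay. The same statements hold for almost every channel without intersymbol interference (ISI). The proof evaluates neither capacity. It modifies an unknown optimal input so that the output entropy is almost preserved while the causally conditioned entropy decreases.
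\end{abstract}

\begin{IEEEkeywords}
Feedback capacity, finite-state channel, delayed feedback, quantized feedback, directed information, generic channel.
\end{IEEEkeywords}

\section{Introduction}
Shannon proved that a discrete memoryless channel has the same capacity with and without feedback \cite{Shannon}. For a finite-state channel (FSC) the two capacities come from different optimization problems. An indecomposable FSC without feedback has capacity \cite{Gallager}
\begin{equation}\label{eC}
C=\lim_{N\to\infty}\frac1N\max_{P(x^N)}I(X^N;Y^N).
\end{equation}
Permuter, Weissman and Goldsmith \cite{PWG} treated feedback that is a time-invariant deterministic function of a finite window of outputs, a model that includes quantization and delay. They showed that the achievable rates are then governed by Massey's directed information \cite{Massey}. The two multi-letter expressions do not reveal whether feedback actually helps.

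Memory alone is not enough. Consider the Gilbert--Elliott channel $Y_i=X_i\oplus V_i$, with hidden Markov noise $V_i$. Uniform inputs maximize the output entropy, and no encoder can change the entropy of the noise, so feedback is useless \cite{Alajaji}. Feedback is also useless for certain symmetric Markov channels \cite{Sen}, and when both terminals know the state of a strongly connected FSC \cite{PWG}. Further examples occur among POST channels, whose state is the previous output \cite{POST}. A converse to Shannon's theorem can therefore hold only for typical channels.

Zhang, Chen and Wang \cite{ZCW} record the widespread belief that a generic channel with memory gains from feedback. They also show that it fails among POST channels: there is no gain for almost every nearly memoryless POST channel with at least as many inputs as outputs.

To our knowledge, the positive evidence for discrete channels consists of particular models. They include the trapdoor channel \cite{Trapdoor}, the input-constrained erasure channel \cite{LiHan} and the dicode erasure channel \cite{Delay}. For the trapdoor channel, numerical bounds show that a gain survives a delay of two \cite{Delay}. When the memory lies in past outputs, there is also a criterion in terms of the optimal feedback input distribution \cite{KCT}. These arguments rest on solving, or closely bounding, one of the two optimization problems. For a general channel with a hidden state neither solution is available.

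In this paper we prove that the belief is correct for finite-state channels. For almost every FSC and every delay, a suitable binary feedback function in the model of \cite{PWG} increases the capacity. One consequence is that delayed-feedback capacities, which serve as upper bounds on $C$ \cite{YKT,Delay}, are almost never equal to $C$.

The gain comes from an exchange of plans. An encoder that learns the recent outputs has a belief about the state, and this belief depends on its recent inputs. We let it interchange two planned input sequences, at beliefs that are balanced so that the average belief under each plan stays the same. The receiver then sees the same output statistics. The conditional entropy of the outputs is nonlinear in the belief, so it changes, and the exchange can be oriented to lower it. The main difficulty is that the optimal input is unknown and may be very irregular. We show that, for almost every channel, \emph{every} ergodic input of positive entropy contains a suitable configuration.

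Several ideas are borrowed. The exchange resembles the variational principle of martingale optimal transport \cite{BJ}. The exclusion of parameters with super-exponentially close coincidences follows Hochman \cite{Hochman}. The doubling index is used as in the theory of propagation of smallness \cite{LM}, and the analytic continuation in the channel parameters follows Han and Marcus \cite{HM}.

Section \ref{sModel} sets up the model, and Section \ref{sMain} states the results. Section \ref{sProp} collects properties of state information and of optimal inputs. Section \ref{sAch} constructs and analyzes the feedback scheme. Section \ref{sSwitch} finds the configuration that the scheme needs, under explicit conditions on the channel. Section \ref{sGeneric} shows that these conditions hold almost everywhere, and Section \ref{sEnd} concludes.

\section{Channel Models and Preliminaries}\label{sModel}
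The alphabets $\cX$ and $\cY$ are finite and contain the letters $0$ and $1$. The states are $1,\dots,k$, with $k\ge2$. Logarithms are natural. We consider three families of channel laws $P(y,s'|x,s)$:
\begin{itemize}
\item all FSCs;
\item FSCs without ISI, $P(s'|s)P(y|x,s,s')$;
\item Markov channels, $P(s'|s)P(y|x,s)$.
\end{itemize}
Each family is parametrized by a product of probability simplices, and ``almost every'' refers to Lebesgue measure on that product.

Let $M_{x,y}$ be the matrix with entries $M_{x,y}(s,s')=P(y,s'|x,s)$. A channel is \emph{positive} if all these entries are at least some $\epsilon>0$. Almost every channel is positive, and we assume positivity throughout. For words $u,y$ of length $n$, we call $M_{u,y}=M_{u_1,y_1}\cdots M_{u_n,y_n}$ a \emph{product of length $n$}. Let $\Delta$ be the simplex of row probability vectors, called beliefs. If $S_0\sim\beta$ and $g=M_{u,y}$, then $P(y\|u)=\beta g\one$, and the posterior law of the state is
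\[
\beta*g=\frac{\beta g}{\beta g\one}.
\]
The letter $K$ denotes constants that depend only on the channel and may change from line to line. Positivity gives the following facts, for some $\lambda<1$.
\begin{itemize}
\item[(P1)] For a product $g$ of length $n$, the entries of $g\one$ are within a factor $1/\epsilon$ of each other. Corresponding entries of $\beta*g$ and $\beta'*g$ are within a factor $1+K\lambda^n$ (Birkhoff's contraction theorem \cite[Ch.~3]{Seneta}).
\item[(P2)] Two copies of the channel with the same inputs can be coupled so that at each step, with probability at least $\epsilon$, they merge and agree from then on.
\item[(P3)] Changing one letter of $y$ changes $\beta M_{u,y}\one$ by a factor of at most $1/\epsilon$.
\end{itemize}

The feedback is $z_t=f(y_{t-D+1}^t)$, for a fixed function $f$. With delay $d\ge1$, the input $x_t$ depends on the message and on $z^{t-d}$. Let $C_{f,d}$ be the supremum of the rates achievable with vanishing error for all initial conditions.

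We use the following coding theorem \cite{PWG}. For an FSC with $k'$ states whose feedback is a function of the current output, and for any $N$ and any causal input law $Q(x^N\|z^{N-1})$, the capacity is at least $\frac1N[\min_{s_0}I(X^N\to Y^N|s_0)-\log k']$. Here
\[
I(X^N\to Y^N|s_0)=\E\log\frac{P(Y^N\|X^N,s_0)}{P(Y^N|s_0)}.
\]
Adding the last $D+d$ outputs to the state gives
\begin{equation}\label{ePWG}
NC_{f,d}\ \ge\ \min_{s_0}I(X^N\to Y^N|s_0)-\log k-(D+d)\log|\cY|
\end{equation}
for every input law $Q(x^N\|z^{N-d})$ that ignores the first $D+d$ feedback symbols.

For a finite or infinite input word $x$, define the \emph{state information}
\[
J_x(\beta)=I(S_0;Y_1,Y_2,\dots),\qquad S_0\sim\beta,\ \text{input }x .
\]
It vanishes at the vertices of $\Delta$. For $x$ of length $n$ it is the nonlinear part of the output entropy:
\begin{equation}\label{eHJ}
H(Y^n)=\sum_s\beta_sH(Y^n|S_0=s)+J_x(\beta).
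\end{equation}
We write $\|\cdot\|$ for the supremum norm of a function on $\Delta$, and $w^\infty$ for the periodic repetition of a word $w$.

\begin{definition}
A \emph{switch for delay $d$} consists of words $u_0,\dots,u_k\in\cX^m$ and $y\in\cY^m$, and two sequences $x,x'\in\cX^{\mathbb N}$ with the same first $d-1$ letters, such that $\phi=J_x-J_{x'}$ satisfies
\begin{equation}\label{eDet}
\det\big(\beta_i,\ \phi(\beta_i)\big)_{i=0}^k\ne0\qquad\text{whenever }\beta_i\in\Delta*M_{u_i,y}\text{ for all }i .
\end{equation}
The matrix has $k+1$ rows of length $k+1$. A set $\cA\subset\cX^{\mathbb N}$ \emph{contains} the switch if $u_ix\in\cA$ and $u_ix'\in\cA$ for all $i$.
\end{definition}

Condition (\ref{eDet}) says that the $k+1$ beliefs span $\mathbb R^k$ and that $\phi$ is not linear on them. The Gilbert--Elliott channel has no switch, because $J_x$ does not depend on $x$.

\begin{definition}
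A positive channel is \emph{regular} if it satisfies the following conditions.
\begin{itemize}
\item[(R1)] The stationary probability of output $0$ is different under the inputs $0^\infty$ and $1^\infty$.
\item[(R2)] Every $M_{x,y}$ is invertible.
\item[(R3)] For every $p$ there is an $n$ such that, for each $u\in\cX^n$, no nonzero polynomial of degree at most $p$ in the matrix entries vanishes at all $M_{u,y}$, $y\in\cY^n$.
\item[(R4)] There is an $n$ such that, for all $u,u'\in\cX^n$ with different last letters, the matrices $M_{u',y}M_{u,y}^{-1}$, $y\in\cY^n$, span all $k\times k$ matrices.
\item[(R5)] For all large $\ell$, any words $w,w'$ of length at most $\ell$ with $w^\infty\ne w'^\infty$ satisfy $\|J_{w^\infty}-J_{w'^\infty}\|\ge e^{-\ell^3}$.
\end{itemize}
\end{definition}

\section{Main Results}\label{sMain}
\begin{theorem}\label{tMain}
Let $|\cX|,|\cY|,k\ge2$. In each of the three families, almost every channel has the following property. For every $d\ge1$ and $\rho>0$ there are a window length $D$ and a function $f:\cY^D\to\{0,1\}$ such that
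\[
C_{f,d}>C,
\]
and such that the ones of $z$ have upper density at most $\rho$ for every output sequence.
\end{theorem}

The theorem is the combination of three results.
\begin{itemize}
\item {\bf Achievability:} Every positive channel has an ergodic optimal input law $\mu$ and a set $\cA$ with $\mu(\cA)>0$ such that any switch in $\cA$ yields the required feedback function (Theorem \ref{tAch}).
\item {\bf Existence of switches:} For a regular channel and an ergodic input of positive entropy, every set of positive measure contains a switch for every delay (Theorem \ref{tSwitch}).
\item {\bf Regularity:} Almost every channel in each family is regular (Theorem \ref{tGeneric}).
\end{itemize}
Thus the conclusion of Theorem \ref{tMain} holds for every regular channel.

Full output feedback with delay $d$ can simulate $f$, so it also increases the capacity. Moreover, $C$ is upper semicontinuous on positive channels \cite[Th.~4.6.1]{Gallager}, and the right side of (\ref{ePWG}) is continuous. Our proof uses (\ref{ePWG}), so for each fixed $d$ the gain occurs on an open dense set of full measure.

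\section{Properties of State Information and of Optimal Inputs}\label{sProp}
\begin{lemma}\label{lJ}
For infinite sequences $x,x'$ and any finite word $w$,
\[
\|J_x-J_{x^n}\|\le K\lambda^n,\qquad \|J_{wx}-J_{wx'}\|\le2\|J_x-J_{x'}\| .
\]
\end{lemma}
\begin{IEEEproof}
We have $0\le J_x-J_{x^n}\le I(S_0;S_n|Y^n)$, which is at most $K\lambda^n$ by (P1). By (\ref{eHJ}) and the chain rule, $J_{wx}-J_{wx'}$ differs by a linear function from
\[
\sum_y(\beta M_{w,y}\one)\,(J_x-J_{x'})(\beta*M_{w,y}).
\]
This sum is bounded by $\|J_x-J_{x'}\|$. So is the linear function, because $J_{wx}-J_{wx'}$ vanishes at the vertices.
\end{IEEEproof}

A stationary input law $\mu$ defines a two-sided stationary process $(X,Y,S)$, obtained by starting the channel in the remote past. We write $h(\cdot)$ for entropy rates. The existence statement in the next lemma is of a classical type \cite{Breiman}.

\begin{lemma}\label{lOpt}
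There is an ergodic $\mu$ with $h(Y)-h(Y|X)=C$, and it satisfies $H(Y_1^n)\le nh(Y)+K$ for all $n$. If (R1) holds, then $h(X)\ge C>0$.
\end{lemma}
\begin{IEEEproof}
Fix an input law without feedback. By (P2), the outputs from two initial states differ in at most $K$ places on average. By (P3) and Gibbs' inequality, the entropies $H(Y^n)$ and $H(Y^n|X^n)$ for the two states then differ by at most $K$. The coding theorem, applied with no feedback, therefore gives
\begin{equation}\label{eUp}
I(X^n;Y^n|s_0)\le nC+K\qquad\text{for all input laws and all }s_0 .
\end{equation}

By (P1), $h(Y|X)$ is a continuous affine function of $\mu$, and $|H(Y_1^n|X)-nh(Y|X)|\le K$. The rate $h(Y)$ is affine and upper semicontinuous in $\mu$. The supremum of $h(Y)-h(Y|X)$ is $C$, by (\ref{eUp}) and by using independent blocks with a random shift in (\ref{eC}). It is attained at an extreme point, which is ergodic. For this $\mu$, (\ref{eUp}) gives
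\[
H(Y_1^n)\le nC+K+H(Y_1^n|X)\le nh(Y)+K .
\]

Under (R1), the frequency of output $0$ determines $i/n$ up to $o(1)$, with high probability, when the input is $0^i1^{n-i}$. Hence the left side of (\ref{eUp}) is unbounded, and $C>0$.
\end{IEEEproof}

Fix this $\mu$, and use the same letter for the law of $X_1^\infty$.

\begin{lemma}\label{lTail}
There are a closed set $\cA\subset\cX^{\mathbb N}$ with $\mu(\cA)>0$, and an event $\mathcal E$ of positive probability determined by $Y_{-\infty}^0$, such that on $\mathcal E$
\[
P(X_1^n=x^n\,|\,Y_{-\infty}^0)>0\qquad\text{for all }x\in\cA\text{ and all }n .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal L_n$ be the support of the conditional law of $X_1^n$ given $Y_{-\infty}^0$. Given $X$ and $Y_{-\infty}^{-j}$, every value of $Y_{-j+1}^0$ has positive probability. Hence $\mathcal L_n$ is almost surely also the support given $Y_{-\infty}^{-j}$. By Lemma \ref{lOpt},
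\[
I(\mathcal L_n;Y_{-j+1}^0)\le I(Y_{-\infty}^{-j};Y_{-j+1}^0)=H(Y_1^j)-jh(Y)\le K .
\]
Letting $j\to\infty$ gives $H(\mathcal L_n)\le K$, so some value of $\mathcal L_n$ has probability at least $e^{-K}$. Since $\mathcal L_n$ determines $\mathcal L_{n-1}$, K\"onig's lemma gives sets $L_n$ such that $\mathcal E=\{\mathcal L_n=L_n\text{ for all }n\}$ has probability at least $e^{-K}$. Take $\cA=\{x:x^n\in L_n\text{ for all }n\}$. On $\mathcal E$ we have $X_1^\infty\in\cA$ almost surely.
\end{IEEEproof}

The last lemma supplies the weights with which plans will be exchanged.

\begin{lemma}\label{lWeights}
Given a switch, let $\mathcal C_i$ be the convex hull of $\{(\beta,\phi(\beta)):\beta\in\Delta*M_{u_i,y}\}$. There is a $\gamma>0$ such that, for all points $q_{i,1},q_{i,2}\in\mathcal C_i$, there are weights $a_{i,\alpha}\ge0$ of total sum one with
\[
\sum_i(a_{i,1}q_{i,1}-a_{i,2}q_{i,2})=(0,\dots,0,\gamma).
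\]
\end{lemma}
\begin{IEEEproof}
The determinant in (\ref{eDet}) has constant sign, by connectedness. It is linear in each row, so it does not vanish on $\prod_i\mathcal C_i$. Thus no nonzero linear functional $\psi$ has a zero in every $\mathcal C_i$. By compactness,
\[
\gamma=\min_{|\psi|=1}\max_i\min_{\mathcal C_i}|\psi|>0 .
\]
For each unit $\psi$ there is then an $i$ with $\psi(q_{i,1})\ge\gamma$ or $\psi(-q_{i,2})\ge\gamma$. Therefore the convex hull of the points $q_{i,1}$ and $-q_{i,2}$ contains the ball of radius $\gamma$.
\end{IEEEproof}

\section{Proof of Achievability}\label{sAch}
\begin{theorem}\label{tAch}
Let the channel be positive, and suppose that the set $\cA$ of Lemma \ref{lTail} contains a switch for delay $d$. Then for every $\rho>0$ there is a function $f$ as in Theorem \ref{tMain}.
\end{theorem}

The proof has three parts.
\begin{itemize}
\item {\it Scheme.} The receiver signals the occurrences of one long output word. At some of these occurrences the encoder exchanges two plans.
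\item {\it Ideal process.} A rare correction of the state restores the stationary law after each exchange. For the corrected process we bound both entropies.
\item {\it Comparison.} The corrections change few outputs, and each changed output costs at most a constant.
\end{itemize}
Probabilities refer to the stationary process unless another process is named. Let $K_0$ be the constant in (\ref{eFinal}) below, which depends only on the channel.

\subsection{The feedback function}
Take $\gamma$ from Lemma \ref{lWeights}. Choose $l$ so that $K_0\lambda^l\le\gamma/4$ and $x^l\ne x'^l$. Put $b=\lceil l\log_2|\cY|\rceil$ and $n=l+b+d$. Let $v_1$ and $v_2$ be the first $n$ letters of $x$ and $x'$. Define the disjoint events
\[
E_{i,\alpha}=\{X_{-m+1}^n=u_iv_\alpha\},\qquad 0\le i\le k,\quad\alpha=1,2 .
\]
By Lemma \ref{lTail}, shifted by $m$, and by positivity, there is a $p>0$ such that the event
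\begin{equation}\label{eEvent}
Y_{-m+1}^0=y,\qquad \min_{i,\alpha}P(E_{i,\alpha}|Y_{-\infty}^0)>2p
\end{equation}
has positive probability. Choose $\bar m\ge m$ with $K_0\lambda^{\bar m}\le p\gamma/8$, and put $G=X_{-\bar m+1}^n$.

For large $L\ge\bar m$ there is a word $w\in\cY^L$ such that the event $F=\{Y_{-L+1}^0=w\}$ has these properties:
\begin{enumerate}
\item $w$ ends with $y$, and $P(E_{i,\alpha}|F)\ge p$ for all $i,\alpha$;
\item $\delta:=I(Y_{-\infty}^{-L};G,S_0\,|\,F)\le p\gamma/8$;
\item $w$ has no period smaller than $(3+1/\rho)n$.
\end{enumerate}
Indeed, let $w=Y_{-L+1}^0$ be random and let $L\to\infty$. By martingale convergence, the first property holds on (\ref{eEvent}) outside a set of vanishing probability. The mean of $\delta$ is $H(G,S_0|Y_{-L+1}^0)-H(G,S_0|Y_{-\infty}^0)$, which tends to zero. A bounded number of words violate the third property, and each has probability at most $(1-\epsilon)^L$.

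Whenever an occurrence of $w$ ends at time $t$, set $z_t=1$, and let $z_{t+l+1},\dots,z_{t+l+b}$ be a binary description of $y_{t+1}^{t+l}$. All other feedback symbols are zero. By the third property these packets do not overlap, and the ones have upper density at most $\rho$. The feedback is a time-invariant function of the last $D=L+n$ outputs. An occurrence of $w$ ends at $t$ exactly when $z_t=1$ and the preceding $n$ feedback symbols are zero.

\subsection{Encoding scheme}
Let $\beta_G=P(S_0=\cdot\,|F,G)$. On $E_{i,\alpha}$ this belief lies in $\Delta*M_{u_i,y}$. Apply Lemma \ref{lWeights} to the points $q_{i,\alpha}=\E[(\beta_G,\phi(\beta_G))\,|\,F,E_{i,\alpha}]$.

On $F$, draw a label $\xi\in\{0,1,2\}$ from $G$ and fresh randomness. On $E_{i,\alpha}$ let $\xi=\alpha$ with probability $pa_{i,\alpha}/P(E_{i,\alpha}|F)$. In all other cases let $\xi=0$. Then $P(\xi\ne0|F)=p$, and
\begin{align}
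P(\xi=1,S_0=s|F)&=P(\xi=2,S_0=s|F)\quad\text{for all }s,\label{eBal}\\
\E[\phi(\beta_G);\xi=1|F]-\E[\phi(\beta_G);\xi=2|F]&=p\gamma .\label{eGap}
\end{align}
Define the \emph{class} $\Gamma$ to be $G$ if $\xi=0$, and $\xi$ otherwise. Let $\Gamma'$ be the class with the values $1$ and $2$ interchanged.

The encoder always holds a \emph{plan}, an infinite sequence of future inputs, and transmits according to it. The first plan is drawn from $\mu$. The block length is $N=(B+1)T$, and the plan may be revised at times $T,2T,\dots,BT$. The integer $B$ is chosen later, and $o(1)$ refers to $T\to\infty$ with everything else fixed.

We describe one revision, with the origin of time shifted to it. If $F$ does not occur, the plan is kept. If $F$ occurs, the encoder does the following.
\begin{enumerate}
\item It reads $G$ from its past and planned inputs, and draws $\xi$.
\item If $\xi=\alpha\ne0$, it sends $v_{3-\alpha}$ instead of $v_\alpha$. If $\xi=0$, it sends the planned $n$ letters.
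\item It draws a new plan for the times after $n$. The law used is the stationary conditional law of $X_{n+1}^\infty$ given $F$, given that the class equals $\Gamma'$, and given the observed $Y_1^l$.
\end{enumerate}
Conditional laws given events of probability zero are defined arbitrarily. The scheme respects the delay: $v_1$ and $v_2$ share their first $d-1$ letters, and $Y_1^l$ is known by time $n$. The inputs depend on the outputs only through the windows $(jT-L,jT+l]$, $1\le j\le B$.

\subsection{An ideal process}
Suppose that just before a revision the last $L$ outputs, the last $\bar m$ inputs, the state and the plan have their stationary joint law. Condition on $F$. By (\ref{eBal}), the pair $(\Gamma',Y_1^l)$ has the stationary law of $(\Gamma,Y_1^l)$. By step 3, the triple $(\Gamma',Y_1^l,X_1^\infty)$ then has the stationary law of $(\Gamma,Y_1^l,X_1^\infty)$.

The conditional law of $S_l$ given this triple may differ from the stationary one. However, both laws lie in $\Delta*g$, where $g$ is the product over the times $1,\dots,l$ if $\xi\ne0$, and over the times $-\bar m+1,\dots,l$ if $\xi=0$. By (P1), a maximal coupling restores the stationary conditional law. It changes $S_l$ with probability, given $F$, at most
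\begin{equation}\label{eq}
K(p\lambda^l+\lambda^{\bar m}).
\end{equation}
The correction depends only on the triple, on $S_l$ and on fresh randomness.

The \emph{ideal process} starts from the stationary process, uses the encoder above, and applies this correction at every revision at which $F$ occurs. By induction, the state at time $jT+l$ and the plan from then on have their stationary joint law. Thus the supposition above holds at each revision.

\begin{lemma}\label{lOut}
The ideal process satisfies $H(Y_1^N)\ge Nh(Y)-BP(F)\delta$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\tilde Y$ and a block $V$ are distributed as a stationary output past and its next $|V|$ outputs.  For any finite-valued $\Pi$ and any $\Sigma$,
\begin{equation}\label{eStep}
H(V|\Pi)\ge H(V|\Pi,\tilde Y)=|V|h(Y)-I(\Pi;V,\Sigma|\tilde Y)+I(\Pi;\Sigma|\tilde Y,V).
\end{equation}

Let $\tau_0=0$ and $\tau_j=jT+l$. Put $\Pi_j=Y_1^{\tau_j}$, and let $\Sigma_j$ consist of the corrected state at $\tau_j$ and the plan after $\tau_j$. We construct a virtual past $\tilde Y_j$ such that $(\tilde Y_j,\Sigma_j)$ has the stationary law of $(Y_{-\infty}^0,S_0,X_1^\infty)$. Set
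\[
\Phi_j=I(\Pi_j;\Sigma_j|\tilde Y_j).
\]
We start with the true past, so that $\Phi_0=0$.

Let $V$ be the outputs in $(\tau_j,(j+1)T]$. Let $\Sigma^-$ consist of the state at $(j+1)T$ and the plan in $\Sigma_j$. The pair $(V,\Sigma^-)$ is generated from $\Sigma_j$ by the channel. Hence (\ref{eStep}) gives
\begin{equation}\label{eFirst}
H(V|\Pi_j)\ge|V|h(Y)-\Phi_j+\Phi^-,\qquad \Phi^-=I(\Pi_j;\Sigma^-|\tilde Y_j,V).
\end{equation}

Shift the origin to $(j+1)T$. Put $\Pi=(\Pi_j,V)$, and let $V'$ be the next $l$ outputs. Off $F$, put $\tilde Y'=(\tilde Y_j,V)$. On $F$, draw $\tilde Y'$ afresh from the stationary law of the past given $F$, $V'$ and $\Sigma_{j+1}$. Then $(\tilde Y',V',\Sigma_{j+1})$ has the stationary law, and $\tilde Y'$ determines whether $F$ occurred. We set $\tilde Y_{j+1}=(\tilde Y',V')$. On $F$,
\begin{align*}
I(\Pi;V',\Sigma_{j+1}|\tilde Y',F)&\stackrel{(a)}\le I(\Pi;G,S_0|F)\\
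&\stackrel{(b)}\le I(\tilde Y_j,V;G,S_0|F)+I(\Pi_j;G,S_0|\tilde Y_j,V,F)\\
&\stackrel{(c)}\le\delta+I(\Pi_j;\Sigma^-|\tilde Y_j,V,F).
\end{align*}
Inequality (a) holds because $(V',\Sigma_{j+1},\tilde Y')$ is generated from $(G,S_0)$ and fresh randomness. Inequality (b) is the chain rule. Inequality (c) uses the definition of $\delta$ and the fact that $\Sigma^-$ determines $(G,S_0)$.

Off $F$, data processing gives the same bound without $\delta$. Therefore $I(\Pi;V',\Sigma_{j+1}|\tilde Y')\le\Phi^-+P(F)\delta$, and (\ref{eStep}) gives
\[
H(V'|\Pi)\ge lh(Y)-\Phi^--P(F)\delta+\Phi_{j+1}.
\]
Add this to (\ref{eFirst}) and sum over $j<B$. Use (\ref{eFirst}) once more for the last stretch. The terms $\Phi$ telescope, and the one that remains is nonnegative.
\end{IEEEproof}

Fix $s_0$. Let $\kappa_t=-\log P(Y_t|X^t,Y^{t-1},s_0)$, computed from the true channel law and regarded as a function of the input and output paths.

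\begin{lemma}\label{lCond}
The ideal process satisfies
\[
\E\sum_{t=1}^N\kappa_t\le Nh(Y|X)+K-BP(F)\big(p\gamma-Kp\lambda^l-K\lambda^{\bar m}\big)+o(1).
\]
\end{lemma}
\begin{IEEEproof}
By (P1), the pairs $(X,Y)$ at times $t-i,\dots,t$ determine $\kappa_t$ up to $K\lambda^i$. In particular, the stationary expectation of the sum is at most $Nh(Y|X)+K$. We compare the two processes over the times $1,\dots,T$ after a revision.

Off $F$, the laws of $(X,Y)$ agree on $(l-T,T]$, so the expectations differ by $o(1)$. From now on condition on $F$. For $\xi=0$ the laws agree on $(-\bar m,T]$, so the expectations differ by at most $K\lambda^{\bar m}$.

For $\xi=\alpha\ne0$, the ideal law on $(0,T]$ equals the stationary law for $\xi=3-\alpha$. Summed over the two labels, the terms with $t>l$ therefore change by at most $Kp\lambda^l$.

It remains to treat $t\le l$ for these two labels. Let $H_\alpha(\beta)$ be the entropy of $Y_1^l$ under input $v_\alpha$ and initial belief $\beta$. Given $G$ and $\xi=\alpha$, the expected sum is $H_\alpha(\beta_G)$ in the stationary process and $H_{3-\alpha}(\beta_G)$ in the ideal one, up to $K\lambda^{\bar m}$. Apart from this error, the total decrease is
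\[
\E[(H_1-H_2)(\beta_G);\xi=1|F]-\E[(H_1-H_2)(\beta_G);\xi=2|F].
\]
By (\ref{eHJ}) and Lemma \ref{lJ}, $H_1-H_2$ equals $\phi$ plus a linear function, up to $K\lambda^l$. The linear function cancels by (\ref{eBal}), and $\phi$ contributes $p\gamma$ by (\ref{eGap}).
\end{IEEEproof}

\subsection{Comparison with the actual process}
Run the scheme on the true channel from state $s_0$, and let $P_{\rm act}$ be its output law. Put
\[
\imath(x^N,y^N)=\log P(y^N\|x^N,s_0)-\log P_{\rm act}(y^N).
\]
Then $|\imath|\le KN$. The input law does not depend on outputs outside the windows. By (P3), changing one such output changes $\imath$ by at most $2\log(1/\epsilon)$.

Couple the actual and ideal processes by giving them the same encoder randomness, and by using (P2) at the start and after each correction. With probability at least $1-(B+1)(1-\epsilon)^{T-L-l}$, they always merge before the next window. On this event their inputs coincide, and their outputs differ only outside the windows. By (\ref{eq}), the expected number of differences on this event is at most
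\[
\eta=K+KBP(F)(p\lambda^l+\lambda^{\bar m}).
\]
Consequently,
\begin{align}
I(X^N\to Y^N|s_0)=\E_{\rm act}\,\imath
&\stackrel{(a)}\ge\E_{\rm ideal}\,\imath-K\eta-o(1)\nonumber\\
&\stackrel{(b)}\ge H_{\rm ideal}(Y^N)-\E_{\rm ideal}\sum_t\kappa_t-K\eta-o(1)\nonumber\\
&\stackrel{(c)}\ge NC-K+BP(F)\big(p\gamma-K_0p\lambda^l-K_0\lambda^{\bar m}-\delta\big)-o(1).\label{eFinal}
\end{align}
Inequality (a) follows from the coupling. Inequality (b) is Gibbs' inequality. Inequality (c) follows from Lemmas \ref{lOut} and \ref{lCond}.

By the choices of $l$, $\bar m$ and $w$, the expression in parentheses is at least $p\gamma/2$. Choose $B$ so that
\[
BP(F)p\gamma/2>K+1+\log k+(D+d)\log|\cY|,
\]
and then take $T$ large. The scheme does not depend on $s_0$, so (\ref{ePWG}) gives $C_{f,d}>C$. This proves Theorem \ref{tAch}.

\section{Existence of Switches}\label{sSwitch}
Words $c_0,\dots,c_k$ of equal length form an \emph{$n$-comb} if each $c_i$, $i\ge1$, differs from $c_0$, and the last position $t_i$ of a difference satisfies $t_1\ge n$ and $t_{i+1}\ge t_i+n$. The following lemma is proved in Appendix \ref{aSep}. Its point is that a difference of size $e^{-r}$ is detected with only $O(\log r)$ letters.

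\begin{lemma}\label{lSep}
For a regular channel there is an $n_*$ such that, for every $n_c$, there are $n_p$ and $K_*$ with the following property. Let $r\ge2$ and $u_i=p_ic_iw$, where the $p_i$ have a common length of at least $n_p$, the $c_i$ form an $n_*$-comb of length $n_c$, and $|w|\ge K_*\log r$. If $\|J_x-J_{x'}\|\ge e^{-r}$, then (\ref{eDet}) holds for some $y$.
\end{lemma}

\begin{theorem}\label{tSwitch}
Let the channel be regular, and let $\mu$ be any stationary ergodic input law with entropy rate $h>0$. Every Borel set $\cA$ with $\mu(\cA)>0$ contains a switch for every delay $d$.
\end{theorem}
\begin{IEEEproof}
By the Shannon--McMillan theorem and the ergodic theorem,
\begin{equation}\label{eSMB}
-\frac1t\log\mu(X_1^t)\to h,\qquad-\frac1t\log\mu(X_1^t|X_{t+1}^\infty)\to h
\end{equation}
in probability.

{\it Step 1: a comb shared by many futures.} Let $U_t(x)=\{u\in\cX^t:ux\in\cA\}$. For large $t$, (\ref{eSMB}) gives $\mu(\cA)/2\le e^{-th/2}\,\E|U_t(X_{t+1}^\infty)|$. Hence $|U_t(x)|\ge e^{th/3}$ on a set of positive measure.

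Choose $n_c$ with $kn_*\log|\cX|<n_ch/4$, and take $n_p$ and $K_*$ from Lemma \ref{lSep}. Starting from the right, cut the $t$ positions into blocks of length $n_c$, leaving between $n_p$ and $n_p+n_c$ positions on the left. Fix a block and the suffix to its right. The extensions of this suffix through the block, among the words of $U_t(x)$, form a tree read from right to left.

A path of this tree with $kn_*$ branching positions yields an $n_*$-comb, by taking every $n_*$-th branching position. If there is no such path, the tree has at most $|\cX|^{kn_*}$ leaves. If no block and suffix gave a comb, we would have $|U_t(x)|\le|\cX|^{n_p+n_c}e^{th/4}$, which is less than $e^{th/3}$ for large $t$.

For fixed $t$ there are finitely many tuples of words. We thus obtain words $\bar u_i=p_ic_is$, with $p_i$ and $c_i$ as in Lemma \ref{lSep} and a common suffix $s$, such that
\[
E=\{x:\bar u_ix\in\cA\text{ for all }i\}
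\]
has positive measure.

{\it Step 2: concentration of the state information.} Suppose that $\cA$ contains no switch for delay $d$. Let $r$ be a large integer, and put $q=\lceil K_*\log r\rceil$ and $L=\lceil r^{1/10}\rceil$. For $w\in\cX^q$ and $a\in\cX^{d-1}$, define
\[
B_{w,a}=\{x:\ wx\in E,\ x^{d-1}=a,\ \mu(x^L)\le e^{-Lh/2}\}.
\]
By Lemma \ref{lSep}, applied to the words $\bar u_iw$,
\begin{equation}\label{eCell}
\|J_x-J_{x'}\|<e^{-r}\qquad\text{for all }x,x'\in B_{w,a}.
\end{equation}

Put $\eta=1/(20K_*)$. By (\ref{eSMB}), the event $\mu(X_1^q|X_{q+1}^\infty)\le e^{\eta q}\mu(X_1^q)$ has probability tending to one. So does the event $\mu(X_{q+1}^{q+L})\le e^{-Lh/2}$. Therefore
\[
\mu(E)/2\le e^{\eta q}\sum_{w,a}\mu(w)\mu(B_{w,a}).
\]
For large $r$, one of these sets, say $B$, has $\mu(B)\ge r^{-1/10}$.

{\it Step 3: recurrence.} Let $\sigma$ be the shift and $R=\lceil2/\mu(B)\rceil$. Let $B_0$ be the set of $x\in B$ with $\sigma^{iL}x\notin B$ for $1\le i\le R$. The sets $\sigma^{-iL}B_0$, $0\le i\le R$, are disjoint, so $\mu(B_0)\le\mu(B)/2$.

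Every $x\in B\setminus B_0$ has the form $vx'$ with $x'\in B$ and $L\le|v|\le\ell$, where $\ell=LR=O(r^{1/5})$. By (\ref{eCell}) and Lemma \ref{lJ}, $\|J_{v^{i+1}x'}-J_{v^ix'}\|\le2e^{-r}$ for all $i$. Summing over $i<r$ gives
\[
\|J_x-J_{v^\infty}\|\le2re^{-r}+K\lambda^r .
\]
If two points of $B\setminus B_0$ have the words $v$ and $v'$, it follows that $\|J_{v^\infty}-J_{v'^\infty}\|\le e^{-cr}$ for a constant $c>0$. Since $\ell^3=O(r^{3/5})$, condition (R5) forces $v^\infty=v'^\infty$. Thus all points of $B\setminus B_0$ share their first $L$ letters, and
\[
r^{-1/10}/2\le\mu(B\setminus B_0)\le e^{-Lh/2}.
\]
This is false for large $r$.
\end{IEEEproof}

\section{Almost Every Channel Is Regular}\label{sGeneric}
\begin{theorem}\label{tGeneric}
In each of the three families, almost every channel is regular.
\end{theorem}
\begin{IEEEproof}
Condition (R5) is treated in Appendix \ref{aDio}. Once the word lengths are fixed, (R1)--(R4) are countably many full-rank conditions on matrices with entries rational in the parameters. Such a condition holds almost everywhere if it holds at one point. It suffices to find these points among the positive Markov channels, which belong to all three families. For (R1) this is immediate.

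Let $A=\frac12I+\frac1{2k}\one\one^T$. Neither $A$ nor $A^{-1}=2I-\frac1k\one\one^T$ has a zero entry. Take $M_{x,y}=M_y=D_yA$, where the $D_y$ are positive diagonal matrices with sum $I$, and the diagonal entries of $D_0D_1^{-1}$ are distinct primes. This channel satisfies (R2).

For (R3), let $Z_n=\{M_{y_1}\cdots M_{y_n}M_1^{-n}:y\in\{0,1\}^n\}$. These sets increase with $n$. Let $Z$ be the Zariski closure of their union in $GL_k(\mathbb C)$. For $y=0,1$, the automorphism $g\mapsto M_ygM_1^{-1}$ maps $Z$ into itself. It maps $Z$ onto itself, because descending chains of Zariski closed sets stabilize.

Hence the algebraic group $\{g:gZ=Z\}$ contains $M_0M_1^{-1}=D_0D_1^{-1}$ and is normalized by $M_1$. Distinct primes are multiplicatively independent, so the group contains all invertible diagonal matrices. Let $E_{ij}$ denote the matrix units. The Lie algebra of the group contains the diagonal matrices and $M_1E_{11}M_1^{-1}$, which has no zero entry. Taking commutators with diagonal matrices shows that it contains every $E_{ij}$. Thus $Z=GL_k(\mathbb C)$.

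The spaces of polynomials of degree at most $p$ that vanish on $Z_n$ decrease and have zero intersection. They are therefore zero for large $n$, which is (R3).

For (R4), apply (R3) to the degree-$k$ polynomials $\operatorname{tr}(HgE_{11}\operatorname{adj}g)$, where $H$ is any matrix. The conjugates of $E_{11}$ span all matrices. Hence there is an $n$ such that the matrices $gE_{11}g^{-1}$, with $g$ a product of length $n-1$, already span.

Let $u=\bar ua$ and $u'=\bar u'b$ have length $n$, with $a\ne b$. For the input $b$ only, replace $D_0$ by $D_0+\tau E_{11}$ and $D_1$ by $D_1-\tau E_{11}$. Then $M_{b,0}M_{a,0}^{-1}-M_{b,1}M_{a,1}^{-1}$ is a nonzero multiple of $E_{11}$. So the span in (R4) contains $M_{\bar u',y}E_{11}M_{\bar u,y}^{-1}$ for all $y\in\cY^{n-1}$. These matrices span at $\tau=0$, and hence for small $\tau>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{tMain}]
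Almost every channel is regular. For a regular channel, the law $\mu$ of Lemma \ref{lOpt} has positive entropy rate. By Theorem \ref{tSwitch}, the set $\cA$ of Lemma \ref{lTail} contains a switch for every delay. Theorem \ref{tAch} completes the proof.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{sEnd}
Among finite-state channels with given alphabets of size at least two, Shannon's equality of the two capacities holds only on a set of measure zero. Outside such a set, a sparse binary function of the outputs gives a gain at any prescribed delay. The same is true among channels without ISI, and among Markov channels.

The proof gives no explicit lower bound on the gain, and the feedback function is tailored to the channel. It does not decide whether every nonconstant letter-by-letter quantizer helps when $|\cY|\ge3$. It also does not cover structured families with zero transition probabilities, such as unifilar channels. The POST channels of \cite{ZCW} show that the answer in such families can be different.

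\appendices
\section{Proof of Lemma \ref{lSep}}\label{aSep}
\subsection{Complex beliefs}
Work in the hyperplane $\{\beta\in\mathbb C^k:\beta\one=1\}$. Let $\Omega$ be the open $\varrho$-neighborhood of $\Delta$, and $\Omega'$ the closed $\varrho/2$-neighborhood. For small $\varrho$, (P1) shows that $|\beta g\one|$ is comparable to the entries of $g\one$ for $\beta\in\Omega$. Thus $\beta*g$ is an affine combination, with bounded coefficients, of the normalized rows of $g$. It follows that $\Omega*g$ has diameter at most $K\lambda^n$ when $g$ has length $n$. Fix $n_0$ such that $\Omega*g\subset\Omega'$ for $n\ge n_0$.

The map $\beta\mapsto\beta*g$ is injective by (R2), with Jacobian $\det g/(\beta g\one)^k$. Hence $\Omega*g$ and $\Delta*g$ have volume at least $e^{-Kn}$ in their respective dimensions. Being convex and bounded, $\Delta*g$ contains a real ball of radius $e^{-Kn}$.

For input $x$, let $L_s\in[\epsilon,1/\epsilon]$ be the density of the output law from state $s$ with respect to the output law from the uniform belief. Put $L_\beta=\sum_s\beta_sL_s$. With expectations under the latter law,
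\[
J_x(\beta)=\sum_s\beta_s\E[L_s\log L_s]-\E[L_\beta\log L_\beta].
\]
For small $\varrho$, all $J_x$ are therefore holomorphic and uniformly bounded on the $2\varrho$-neighborhood of $\Delta$.

Extend each holomorphic $\phi$ on $\Omega$ to be homogeneous of degree one, and let $\nabla^2\phi$ be the Hessian of the extension. Define
\[
\phi^g(\beta)=\phi(\beta g),\qquad[\phi]_U=\sup_U|\nabla^2\phi|,\qquad\nu(\phi)=\log\frac{[\phi]_\Omega}{[\phi]_{\Omega'}} .
\]
We call $\nu$ the doubling index. Since $\nabla^2\phi^g(\beta)=(\beta g\one)^{-1}g\,\nabla^2\phi(\beta*g)\,g^T$, a product of length $n\ge n_0$ satisfies
\begin{equation}\label{eHess}
e^{-Kn}|\nabla^2\phi(\beta*g)|\le|\nabla^2\phi^g(\beta)|\le e^{Kn}|\nabla^2\phi(\beta*g)| .
\end{equation}

\subsection{Rescaling and limit sets}
Let $\mathcal R_p$ be the set of functions $R(\beta)=P(\beta)/(\beta e)^{p-1}$ that vanish at the vertices and have $\|R\|=1$. Here $P$ is a homogeneous polynomial of degree $p$, and $e$ is a column in $[\epsilon,1]^k$. This family is compact and contains no linear function.

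\begin{lemma}\label{lZoom}
Let $\mathcal F$ be a family of holomorphic functions on $\Omega$ whose Hessians are locally uniformly bounded, with $\inf_{\mathcal F}[\phi]_{\Omega'}>0$. There is a $p$ such that, for $\phi\in\mathcal F$ and products $g$ of length $n\to\infty$,
\[
\phi^g=\text{linear function}+c\,(R+o(1))\quad\text{on }\Delta,
\]
with some $c>0$ and $R\in\mathcal R_p$. The error is uniform in $\phi$, $g$ and the point of $\Delta$.
\end{lemma}
\begin{IEEEproof}
By Montel's theorem the Hessians form a normal family with no zero limit. By compactness, there is a $q$ such that at each point of $\Delta$ some derivative of the Hessian, of order at most $q$, is bounded below uniformly. By Taylor's formula, the Hessian has supremum at least a constant times $t^q$ on any small real ball of radius $t$ in $\Delta$. Applying this inside $\Delta*g$ and using (\ref{eHess}) gives $[\phi^g]_\Delta\ge e^{-K_1n}$, where $K_1$ depends on $\mathcal F$.

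Let $\phi_p$ be the Taylor polynomial of degree $p$ of $\phi$, on the hyperplane, at a point of $\Delta*g$. Then $|\phi^g-\phi_p^g|=O(\lambda^{pn})$ on $\Omega$. By Cauchy's estimate the same bound holds for the Hessians on $\Delta$. Choose $p$ with $\lambda^p<e^{-K_1}$.

The function $\phi_p^g$ has the form $P(\beta)/(\beta e)^{p-1}$, with $e$ proportional to $g\one$. Subtract its linear interpolant at the vertices, and call the norm of the result $c$. Norms on polynomials of degree $p$ are equivalent, so $c$ is at least a constant times $e^{-K_1n}$. Division by $c$ proves the lemma.
\end{IEEEproof}

For a left-infinite input sequence $\omega$, let $\Lambda_\omega$ be the set of limits of $\beta*M_{\omega_{-n}^0,y_{-n}^0}$, taken over all left-infinite output sequences $y$.

\begin{lemma}\label{lLimit}
No nonzero holomorphic function on $\Omega$ vanishes on $\Lambda_\omega$.
\end{lemma}
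\begin{IEEEproof}
If $P\ne0$ is homogeneous of degree $p$ and $\beta\in\Delta$, then $g\mapsto P(\beta g)$ is a nonzero polynomial. By (R3) and compactness, there is a $c_p>0$ with
\begin{equation}\label{ePoly}
\sup_{\Lambda_\omega}|P|\ge c_p\|P\|\qquad\text{for all such $P$ and all }\omega .
\end{equation}

Suppose that $F\not\equiv0$ vanishes on $\Lambda_\omega$. Then $\phi=F^2$ is not affine, so Lemma \ref{lZoom} applies to $\{\phi\}$. Write $\omega=\omega'w$ with $|w|=n$, and let $g=M_{w,y}$ for any $y$. The function $\phi^g$ vanishes on $\Lambda_{\omega'}$. Hence $R+\psi=o(1)$ on $\Lambda_{\omega'}$ for some linear $\psi$. Since $R$ vanishes at the vertices, $\|\psi\|\le\|R+\psi\|$, and so $\|R+\psi\|\ge1/2$. For large $n$ this contradicts (\ref{ePoly}), applied to the numerator of $R+\psi$.
\end{IEEEproof}

\subsection{Halving the doubling index}
We use two facts about plurisubharmonic functions on a bounded convex domain. A sequence that is bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic function \cite[Th.~4.1.9]{H1}. For every plurisubharmonic $\psi\not\equiv-\infty$ there is a holomorphic $F\not\equiv0$ with $\int|F|^2e^{-\psi}<\infty$ \cite{Bombieri}, \cite[Sec.~4.4]{H2}.

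\begin{lemma}\label{lHalf}
There are $n_1$ and $K_2$ with the following property. If $0<[\phi]_\Omega<\infty$ and $w\in\cX^{n_1}$, then some suffix $w'$ of $w$, of length at least $n_0$, and some $y$ give
\[
\nu(\phi^g)\le\nu(\phi)/2+K_2,\qquad g=M_{w',y}.
\]
\end{lemma}
\begin{IEEEproof}
The function $\psi=\log|\nabla^2\phi|$ is plurisubharmonic. By (\ref{eHess}), it suffices to find $g$ with
\[
\sup_{\Omega*g}\psi-\sup_{\Omega'*g}\psi\le\nu(\phi)/2 .
\]
If $\nu(\phi)=0$, then $\psi$ is constant and this is trivial.

Suppose that no $n_1$ works. After rescaling, we obtain functions $\psi_i$ with $\sup_\Omega\psi_i=0$ and $\sup_{\Omega'}\psi_i=-1$, and words of length $i$, for which the difference above always exceeds $1/2$. Along a subsequence, the words converge to a left-infinite sequence $\omega$, and $\psi_i\to\psi_\infty\not\equiv-\infty$ in $L^1_{\rm loc}$.

Fix any left-infinite output sequence, and let $g_j$ be the product over the last $jn_0$ times. Then $\Omega*g_{j+1}\subset\Omega'*g_j$. For each $j$ and all large $i$,
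\[
\sup_{\Omega*g_{j+1}}\psi_i\le\sup_{\Omega*g_j}\psi_i-\tfrac12 .
\]
Hence $\psi_\infty\le-(j-1)/2$ almost everywhere on $\Omega*g_j$. This set has volume at least $e^{-K_3j}$ for a constant $K_3$, and it shrinks to a point of $\Lambda_\omega$. For $t>2K_3$, the function $e^{-t\psi_\infty}$ is therefore not integrable near any point of $\Lambda_\omega$. A nonzero holomorphic $F$ with $\int|F|^2e^{-t\psi_\infty}<\infty$ must vanish on $\Lambda_\omega$. This contradicts Lemma \ref{lLimit}.
\end{IEEEproof}

\subsection{Beliefs produced by a comb}
Let $n_2$ be the length in (R4), and let $u,u'\in\cX^{n_2}$ have different last letters. For every $\beta'\in\Delta$ and every proper subspace $V\subset\mathbb R^k$, (R4) gives a $y$ with
\begin{equation}\label{eEscape}
\beta'M_{u',y}\notin VM_{u,y}.
\end{equation}
Take $V$ to be a line and use compactness. There is a $\delta_0>0$ such that, for all $\beta,\beta'\in\Delta$, some $y$ gives $|\beta*M_{u,y}-\beta'*M_{u',y}|\ge\delta_0$. Choose $n_*\ge n_2$ so that $\Delta*g$ has diameter less than $\delta_0$ whenever $g$ has length at least $n_*$.

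\begin{lemma}\label{lComb}
For every $p$ there is an $n_3$ with the following property. Let $c_0,\dots,c_k$ be an $n_*$-comb, and let $w'\in\cX^{n_3}$, $b_0,\dots,b_k\in\Delta$ and $R\in\mathcal R_p$. Then for some $y$ the beliefs $\beta_i=b_i*M_{c_iw',y}$ satisfy $\det(\beta_i,R(\beta_i))_{i=0}^k\ne0$.
\end{lemma}
\begin{IEEEproof}
Choose the outputs along the comb from left to right. After time $t_{i-1}$, the beliefs numbered $0,\dots,i-1$ are driven by the same inputs. For $1\le i<k$, use (\ref{eEscape}) on the $n_2$ positions ending at $t_i$ to make belief $i$ linearly independent of them. Later common factors preserve independence, by (R2).

For $i=k$, use these positions to place belief $k$ at distance at least $\delta_0$ from belief $0$. At that time the other beliefs are at distance less than $\delta_0$ from belief $0$. So at the end of the comb we have beliefs $\pi_0,\dots,\pi_k$ such that the first $k$ form a basis and $\pi_k$ is proportional to none of them.

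For a variable matrix $g$, expansion along the last column gives
\[
\det\big(\pi_ig,R(\pi_ig)\big)_{i=0}^k=\det g\cdot\sum_ia_iR(\pi_ig),\qquad a_k\ne0 .
\]
The function $R$ is homogeneous of degree one and is not linear, so it has a pole along $\beta e=0$. Thus the term $i=k$ has a pole along the hyperplane $\pi_kge=0$, and no other term has a pole along this hyperplane. The sum is therefore a nonzero rational function of $g$, whose numerator has degree at most $(k+1)p$. Condition (R3) for this degree supplies $n_3$ and the remaining outputs.
\end{IEEEproof}

\subsection{Completion of the proof}
Let $\mathcal F$ consist of all holomorphic $\phi$ with $[\phi]_\Omega=1$ and $\nu(\phi)\le2K_2+1$. Take $p$ from Lemma \ref{lZoom}, and $n_3$ from Lemma \ref{lComb}.

Fix $n_c$. In Lemma \ref{lComb}, the maximum over $y$ of the absolute determinant is positive and continuous in $(b_0,\dots,b_k,R)$. There are finitely many combs of length $n_c$ and finitely many words $w'$, so this maximum has a positive lower bound. Hence there is a $\delta_1>0$ such that, for a maximizing $y$, the determinant remains nonzero when each $b_i$ moves by at most $\delta_1$ and $R$ is changed by at most $\delta_1$ in norm.

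Choose $n_p$ so that $\Delta*g$ has diameter at most $\delta_1$ for lengths at least $n_p$. Choose $n_4$ so that the error in Lemma \ref{lZoom} is at most $\delta_1$ for lengths at least $n_4$.

Now let $\phi=J_x-J_{x'}$ have norm at least $e^{-r}$. It vanishes at the vertices, so $[\phi]_{\Omega'}\ge e^{-r}/K$, and $\nu(\phi)\le r+K$. Apply Lemma \ref{lHalf} repeatedly, starting from the right end of $w$. After $O(\log r)$ letters the index is at most $2K_2+1$, so the resulting function is a multiple of a member of $\mathcal F$.

If $K_*$ is large, at least $n_3+n_4$ letters of $w$ remain. Let $w'$ be the first $n_3$ letters, and choose arbitrary outputs for the other remaining letters. Let $g$ be the product over all positions of $w$ after $w'$. By Lemma \ref{lZoom}, $\phi^g$ is within $\delta_1$ of some $R\in\mathcal R_p$, up to a nonzero factor and a linear function.

Choose an arbitrary common output word along the prefixes $p_i$. It confines the $i$-th belief at the start of the comb to a set of diameter at most $\delta_1$. Pick $b_i$ in this set, and take the maximizing outputs along $c_iw'$. Adding a linear function does not change the determinant. Thus $\det(\beta_i,\phi^g(\beta_i))_{i=0}^k\ne0$ for all beliefs $\beta_i$ that are possible after $p_ic_iw'$. By homogeneity, the determinant in (\ref{eDet}) is a nonzero multiple of this one. \hfill$\blacksquare$

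\section{Proof That (R5) Holds Almost Everywhere}\label{aDio}
Let $\theta$ denote the channel parameters, and let $j_x(\theta)$ be the value of $J_x$ at the uniform belief.

\subsection{One channel with exponential separation}
Consider the Markov channel with transition matrix $\tau I+\frac{1-\tau}k\one\one^T$ and
\[
P(y|x,s)=\frac{1+\gamma_xa_y1\{s=1\}}{|\cY|}.
\]
Here the $\gamma_x\in(0,1/2]$ are distinct, $a_0=1$, $a_1=-1$, and the other $a_y$ are zero. The indicators $\zeta_t=1\{S_t=1\}$ form a Markov chain, and
\[
j_x=\sum_{t\ge0}I(\zeta_0;Y_{t+1}|Y^t).
\]

Let $\delta_t=P(\zeta_t=1|\zeta_0=1,Y^t)-P(\zeta_t=1|\zeta_0=0,Y^t)$. A Bayes update has derivative in $[1/2,2]$, and a transition multiplies differences by $\tau$. Hence $\delta_0=1$ and $\tau/2\le\delta_{t+1}/\delta_t\le2\tau$.

By (P1), $q_t=P(\zeta_0=1|Y^t)$ is bounded away from $0$ and $1$, uniformly for small $\tau$. Put $A_t=\E[q_t(1-q_t)\delta_t^2]$, which depends only on $x^t$. Then $A_t\ge c(\tau/2)^{2t}$ and $\sum_{i>t}A_i=O(\tau^2)A_t$, uniformly in $t$ and $x$.

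For $t\ge1$, both probabilities defining $\delta_t$ equal $1/k+O(\tau)$. A second-order expansion of relative entropy gives
\[
I(\zeta_0;Y_{t+1}|Y^t)=(1+O(\tau))\,\chi(\gamma_{x_{t+1}})A_t,\qquad\chi(\gamma)=\frac{\gamma^2}{|\cY|(1-\gamma^2/k^2)} .
\]
The function $\chi$ is strictly increasing. The first term $I(\zeta_0;Y_1)$ does not depend on $\tau$ and is strictly increasing in $\gamma_{x_1}$. For small $\tau$, the first term in which two input sequences differ therefore dominates all later terms. Fix such a channel $\theta_*$. There is a constant $K_4$ such that
\begin{equation}\label{eWit}
|j_x(\theta_*)-j_{x'}(\theta_*)|\ge e^{-K_4t}\qquad\text{if $x$ and $x'$ first differ at position }t .
\end{equation}

\subsection{Analytic continuation}
Let $\Theta_0$ be a compact convex set of positive parameters whose interior contains $\theta_*$. Constants may now depend on $\Theta_0$. We claim that all $j_x$ extend holomorphically, with a common bound, to one complex neighborhood of $\Theta_0$.

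Put $g_n=M_{x^n,y^n}$ and $L(y^n)=kg_n\one/(\one^Tg_n\one)$. Since $\sum_yM_{x,y}\one=\one$,
\begin{equation}\label{eSeries}
j_x=\frac1k\sum_{n\ge0}\ \sum_{s,\,y^{n+1}}(g_{n+1}\one)_s\big[\log L_s(y^{n+1})-\log L_s(y^n)\big].
\end{equation}
Let products act on columns normalized to sum one. By the column version of (P1), products of some fixed length map a convex complex neighborhood of the simplex into a compact subset of itself, on which all coordinates have positive real part. They do so with Lipschitz constant at most $1/4$, uniformly on $\Theta_0$.

There are finitely many products of that length. So these properties persist, with constant $1/2$, for complex $\theta$ near $\Theta_0$. The bracket in (\ref{eSeries}) is then at most $K\lambda_1^n$ in absolute value, for a fixed $\lambda_1<1$. On a small enough neighborhood we also have $\sum_{y^n}|(g_n\one)_s|\le(1+\eta)^n$, with $(1+\eta)\lambda_1<1$. The series converges uniformly, which proves the claim.

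\subsection{Excluding parameters}
Let $w,w'$ have length at most $\ell$, with $w^\infty\ne w'^\infty$. These sequences differ within their first $2\ell$ letters. By (\ref{eWit}), $F=j_{w^\infty}-j_{w'^\infty}$ satisfies $|F(\theta_*)|\ge e^{-K\ell}$.

For $\theta_1\in\partial\Theta_0$, the function $F_1(z)=F(\theta_*+z(\theta_1-\theta_*))$ is holomorphic and bounded by $K$ on a fixed simply connected neighborhood of $[0,1]$. Map this neighborhood conformally onto the unit disc. By Jensen's formula, $F_1$ has $O(\ell)$ zeros in a fixed smaller disc whose interior contains the image of $[0,1]$. Dividing out these zeros and applying Harnack's inequality gives
\[
|F_1(z)|\ge e^{-K\ell}\eta^{K\ell}
\]
at every $z\in[0,1]$ whose distance from the zeros is at least $\eta$, where $0<\eta<1$.

It follows that $|F_1|<e^{-\ell^3}$ only on a set of length at most $K\ell e^{-c\ell^2}$, for some $c>0$. Integrating over the rays from $\theta_*$ gives a bound of the same form for the volume of $\{\theta\in\Theta_0:|F(\theta)|<e^{-\ell^3}\}$. There are at most $|\cX|^{2\ell+2}$ pairs $(w,w')$, and
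\[
\sum_\ell|\cX|^{2\ell+2}\,\ell e^{-c\ell^2}<\infty .
\]
By the Borel--Cantelli lemma, (R5) holds almost everywhere on $\Theta_0$. Countably many such sets cover the positive parameters. \hfill$\blacksquare$

\end{document}
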